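\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\SC}{\mathrm{SC}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\FB}{\mathrm{FB}}

\title{Credit-Based Congestion Pricing: Exact Optimality Among Cashless Mechanisms for Regular I.I.D.\ Values of Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Credit-based congestion pricing (CBCP) gives low-income drivers a budget of non-tradable credits with which to pay express lane tolls. Earlier work asks how to choose the tolls and the budget. We ask whether any other mechanism could do better. In our non-atomic model there is one express lane and there are $T$ periods. Eligible users pay no cash and privately know their values of time (VoTs) for all periods in advance, and the planner weighs revenue and ineligible users' costs equally. When traffic conditions are stationary and each eligible group has i.i.d.\ VoTs from a regular distribution, we prove that a constant toll with one budget per group is \emph{exactly} optimal among all incentive-compatible mechanisms. Uniform, exponential and finite-mean Pareto distributions are regular for every $T$. Every positive Lipschitz density on a compact interval of positive VoTs is regular once $T$ exceeds an explicit threshold. The proof solves a $T$-dimensional screening problem without money: for regular i.i.d.\ values, the quota ``take any $k$ of the $T$ goods'', which is known to be asymptotically efficient, is optimal at finite $T$. We also allow conditions to vary over time. For one eligible group with independent VoTs, and under uniform smoothness and interiority assumptions, an explicit CBCP scheme comes within $O(1/T)$ of the optimal mechanism in total cost over all periods, whereas private information itself costs $\Theta(1)$.
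\end{abstract}

\section{Introduction}

A tolled express lane sells time savings to those who can pay for them. To give low-income drivers a share of these savings, an agency can hand out credits that are good only for tolls. Jalota, Lazarus, Bayen and Pavone~\cite{JLBP} modeled such credit-based congestion pricing (CBCP) schemes as a mixed economy, in which eligible users spend credits over $T$ periods and all other users pay cash. They studied the resulting equilibria and, for eligible users whose values of time (VoTs) are constant, searched for the best tolls and budget on a grid.

That search takes the form of the policy as given, yet an agency has many other options. It could let users exchange a few guaranteed trips for a larger number of lottery entries, offer a menu of passes, or make the credit price of a trip depend on the other trips a user takes. Such devices can be useful. Without cash, a user cannot credibly say that her needs are high. Her choices do reveal how her needs compare across periods, however, and these comparisons carry information about their level. A budget makes no attempt to use this information. Whether a budget is nevertheless the right instrument is a $T$-dimensional screening question, coupled here with a congestion externality.

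In this work, we answer this question exactly for a broad class of i.i.d.\ VoTs.

\subsection{Our Contributions}

We compare CBCP schemes with all \emph{cashless mechanisms}, in which eligible users make no payments and act in their own interest. As in~\cite{JLBP}, users know their own VoTs for the whole horizon. The planner gives arbitrary positive weights to the eligible groups and equal weights to revenue and ineligible users' costs.

We first study the screening problem on its own. Suppose that a continuum of agents have additive values for $T$ goods, drawn i.i.d.\ from a distribution that is \emph{regular} in the sense of Definition~\ref{def:regular}. Each agent can use at most one unit of each good, and the supplies are equal. We prove that no incentive-compatible rule without transfers yields more welfare than a quota, under which each agent takes her $k$ favorite goods (Theorem~\ref{thm:quota} and Corollary~\ref{cor:quota}). Several standard families are regular for every $T$. Every positive Lipschitz density on a compact subinterval of $(0,\infty)$ is regular for all large $T$, with no hazard rate condition (Proposition~\ref{prop:regular}). Some condition is needed, as Example~\ref{ex:fail} shows.

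We then turn to the highway. If conditions are stationary and each eligible group has regular i.i.d.\ VoTs, a constant toll and one budget per group are optimal among all cashless mechanisms, in every equilibrium (Theorem~\ref{thm:main}). The competing mechanisms may treat periods asymmetrically and may even observe the VoTs of ineligible users. The optimal scheme is found from a convex problem in one variable. For uniform VoTs on $[a,b]$ with $a>0$ and welfare weights of at least $b/a$, it remains optimal when eligible users may be charged cash (Corollary~\ref{cor:cash}).

Finally, we let travel times and VoT distributions change from period to period. For one eligible group with independent VoTs, and under the smoothness and interiority conditions of Assumption~\ref{ass:vary}, an explicit CBCP scheme is within $O(1/T)$ of the optimal cashless mechanism in \emph{total} cost (Theorem~\ref{thm:vary}). This cannot be seen by comparing with the full-information optimum, which every cashless mechanism misses by $\Omega(1)$.

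\paragraph{Organization:} Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:model} sets up the model. Section~\ref{sec:quota} solves the screening problem. Sections~\ref{sec:design} and~\ref{sec:vary} treat stationary and time-varying conditions. Section~\ref{sec:policy} draws policy implications, and Section~\ref{sec:conclusion} concludes. Proofs not given in the text are in the appendix.

\section{Related Literature}\label{sec:related}

Our traffic model is that of~\cite{JLBP}, with distributions of VoTs in place of finitely many VoT vectors. Chiu, Jalota and Pavone~\cite{CJP} compare credits with discounts, and Elokda et al.~\cite{CARMA} manage a bottleneck with an artificial currency. These works analyze particular families of schemes, whereas we optimize over all cashless mechanisms.

The idea of linking many decisions through a quota is due to Jackson and Sonnenschein~\cite{JS}, who show that it approaches efficiency as $T\to\infty$. Quotas need not be optimal, and in linked bargaining other mechanisms converge faster~\cite{Cohn}. Quotas and related rules are known to be optimal under worst-case criteria~\cite{Frankel14,BK}, and a ranking mechanism is best among symmetric \emph{ordinal} mechanisms~\cite{Akyol}. For values that arrive over time, rates of convergence to efficiency are studied in~\cite{BGS,GBI,BJ}. In contrast, we prove exact Bayesian optimality at finite $T$, against mechanisms that may use cardinal information.

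The closest results are those of Miralles~\cite{Miralles} and Tokarski~\cite{Tokarski}. Miralles solves the problem without transfers for two symmetric goods. Tokarski considers a continuum of agents and any number of goods, with no cap on individual consumption. He characterizes when it is optimal for each agent to receive just one kind of good, and shows that mixed bundles can otherwise target high-value agents. In our setting, his pure options correspond to budgets of at most one trip. For larger budgets the cap of one trip per period binds, and users must combine many goods. To our knowledge, exact optimality of a quota in this regime was not known for general $T$. Budgets are also optimal in some delegation problems with strictly concave preferences~\cite{Frankel16,Kleiner}.

Our method builds a dual certificate by integration by parts, as in~\cite{RC,DDT}. We integrate along curves of constant conditional quantiles, an idea found in~\cite{HH}. What is specific to our problem is that the curves are indexed by the $k$-th largest VoT and weighted by the Stein kernel~\cite{Stein} of this order statistic.

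\section{Model}\label{sec:model}

In this section, we describe the highway and its users (Section~\ref{sec:prelim}), CBCP schemes (Section~\ref{sec:cbcp}), and the mechanisms with which we compare them (Section~\ref{sec:mech}).

\subsection{Preliminaries}\label{sec:prelim}

A mass $D$ of users travels in each period $t\in[T]$. If a mass $x$ takes the express lane, its travel time is $l_1(x)$ and that of the free general purpose lanes is $l_2(D-x)$. The functions $l_1,l_2$ are nonnegative, differentiable, convex and strictly increasing, with $l_1(0)<l_2(D)$ and $l_2(0)<l_1(D)$. The \emph{time saving}
\[
\Delta(x)=l_2(D-x)-l_1(x)
\]
is therefore strictly decreasing and vanishes at some $x^0\in(0,D)$.

Ineligible users have mass $d_0$ and positive VoTs $w=(w_t)$. Each $w_t$ has the same distribution $H$ with finite mean, and dependence across periods is arbitrary. Eligible users belong to finitely many observable groups $g$, such as income brackets, with masses $d_g>0$ and welfare weights $\lambda_g>0$. A user in group $g$ privately knows her VoTs $v=(v_t)$, which are i.i.d.\ from a distribution $F_g$.

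An \emph{admission rule} is a measurable map $z$ from VoT vectors to $[0,1]^T$, where $z_t$ is the probability of taking the express lane in period $t$. Rules $z^0$ for the ineligible users and $z^g$ for the eligible groups induce flows, time savings and weighted VoT totals
\[
x_t=d_0\E z^0_t+\sum_g d_g\E z^g_t,\qquad \Delta_t=\Delta(x_t),\qquad
Y_t=d_0\E[w_tz^0_t]+\sum_g\lambda_gd_g\E[v_tz^g_t].
\]
Let $V=d_0\E w_t+\sum_g\lambda_gd_g\E_{F_g}v_t$. The social cost is the weighted value of all time spent traveling,
\begin{equation}\label{eq:SC}
\SC=\sum_{t=1}^T\big[V\,l_2(D-x_t)-\Delta_tY_t\big].
\end{equation}
This is the Pareto-weighted objective of~\cite{JLBP} with weight one on both revenue and ineligible users' costs, so that their payments cancel.

\subsection{Credit-Based Congestion Pricing Schemes}\label{sec:cbcp}

A CBCP scheme consists of tolls $\tau_t\ge0$ and a budget $B_g\ge 0$ for each eligible group. In an \emph{equilibrium}, each ineligible user maximizes $\sum_t(\Delta_tw_t-\tau_t)z_t$, each user in group $g$ maximizes $\sum_t\Delta_tv_tz_t$ subject to $\sum_t\tau_tz_t\le B_g$, and the $\Delta_t$ are those induced by these choices. Both maximizations are over $z\in[0,1]^T$.

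\subsection{Cashless Mechanisms}\label{sec:mech}

\begin{definition}[Cashless Mechanism]
A rule $z$ is \emph{incentive compatible} for savings $(\Delta_t)$ if
\[
\sum_t\Delta_tv_tz_t(v)\ \ge\ \sum_t\Delta_tv_tz_t(v')\qquad\text{for all VoT vectors }v,v'.
\]
A \emph{cashless mechanism} is a collection of rules $z^0,(z^g)$ such that all induced savings $\Delta_t$ are nonnegative and every $z^g$ is incentive compatible for them. We write $\OPT$ for the infimum of $\SC$ over cashless mechanisms.
\end{definition}

The condition $\Delta_t\ge0$ holds whenever users are free to take the general purpose lanes, since nobody stays on a slower express lane. Incentive compatibility holds whenever a user can imitate another member of her group. The definition thus covers the equilibria of any system of passes, lotteries or nonlinear credit prices, and in particular those of CBCP schemes. It imposes no incentive constraint on ineligible users.

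\begin{remark}[Private Baseline VoTs]\label{rem:base}
Suppose that an eligible user's VoTs are $\theta v_t$, where $\theta>0$ is private, independent of $v$, and of finite mean. For any $\theta$, the vector $(\Delta_tz_t(\theta,v))_t$ is a subgradient at $v$ of the convex function $v\mapsto\sup_{\theta',v'}\sum_t\Delta_tv_tz_t(\theta',v')$. Hence it does not depend on $\theta$ for almost every $v$. Averaging $z$ over $\theta$ then preserves incentive compatibility, flows and costs. So our results on cashless mechanisms cover such baselines, with $\lambda_g$ replaced by $\lambda_g\E\theta$.
\end{remark}

\section{Properties of Incentive-Compatible Rules}\label{sec:quota}

In this section, we fix one eligible group with distribution $F$. We define regularity (Section~\ref{sec:regular}) and then bound what any incentive-compatible rule can achieve (Section~\ref{sec:ineq}).

\subsection{Regular Distributions}\label{sec:regular}

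Let $F$ be supported on an interval with endpoints $0\le a<b\le\infty$. Assume that it has a finite mean and a continuous positive density $f$ on $(a,b)$, and put $\bar F=1-F$. Let $v_{(k)}$ be the $k$-th largest of the $T$ VoTs, with mean $m_k$ and density $p_k$. For $s,r\in(a,b)$, define
\[
P_k(s)=\E\big[(v_{(k)}-m_k)\one\{v_{(k)}>s\}\big],\qquad
\alpha_k(s)=\frac{P_k(s)}{m_k\,s\,p_k(s)},\qquad
J(r,s)=\begin{cases}\dfrac{\bar F(r)/f(r)}{\bar F(s)/f(s)},& r\ge s,\\[2.5ex]
\dfrac{F(r)/f(r)}{F(s)/f(s)},& r\le s.\end{cases}
\]
Note that $P_k\ge0$, that $P_k$ tends to zero at both endpoints, and that $J(s,s)=1$.

\begin{definition}[Regularity]\label{def:regular}
$F$ is \emph{$T$-regular} if, for all $k\in[T]$ and $s\in(a,b)$, the function
\[
\phi_k(r,s)=\big(1-\alpha_k(s)\big)\frac rs+\alpha_k(s)\,J(r,s)
\]
is at least $1$ for $r\in[s,b)$ and at most $1$ for $r\in(a,s]$.
\end{definition}

The number $m_k\phi_k(r,s)$ will be the virtual value of a period with VoT $r$ for a user whose $k$-th largest VoT is $s$. Regularity asks that virtual values fall on the same side of $m_k$ as true values fall of $s$. For well-behaved densities $\alpha_k$ is of order $1/T$, so the condition is mild.

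\begin{proposition}[Regular Distributions]\label{prop:regular}
The following are $T$-regular for every $T$:
\begin{enumerate}
\item[(a)] the uniform distribution on any interval $[a,b]$ with $a\ge0$;
\item[(b)] Weibull distributions with shape $\beta\ge1$, including the exponential distribution;
\item[(c)] Pareto distributions with finite mean;
\item[(d)] every distribution with a log-concave density on $[a,b]$ with $b\le1.6\,a$.
\end{enumerate}
Moreover:
\begin{enumerate}
\item[(e)] Let $f\ge f_0>0$ be Lipschitz on $[a,b]\subset(0,\infty)$, and let $M$ be a Lipschitz constant of both $F/f$ and $\bar F/f$. Then $F$ is $T$-regular whenever
$T+1\ge M/(af_0)+1/(2af_0)^2$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:regular}.

\subsection{Optimality of Quotas}\label{sec:ineq}

For real $k\in[0,T]$, the \emph{quota rule} $q^k$ admits a user in her $\lfloor k\rfloor$ periods of highest VoT, and with probability $k-\lfloor k\rfloor$ in the next one. This is what she chooses with a budget of $k$ tolls when tolls and time savings are positive and constant.

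\begin{theorem}[Quota Inequality]\label{thm:quota}
Let $v_1,\dots,v_T$ be i.i.d.\ from a $T$-regular distribution. Let $\Delta_1,\dots,\Delta_T\ge0$, and let $z$ be incentive compatible for these savings. Then, for every $c\in\mathbb R$,
\begin{equation}\label{eq:quota}
\sum_{t=1}^T\Delta_t\,\E\big[(v_t-c)z_t(v)\big]\ \le\ \Big(\frac1T\sum_{t=1}^T\Delta_t\Big)\sum_{j=1}^T(m_j-c)^+ .
\end{equation}
\end{theorem}

Without incentive constraints, the best bound would be $\big(\sum_t\Delta_t\big)\E(v_1-c)^+$. Theorem~\ref{thm:quota} says that private information replaces $F$ by the uniform distribution on the $T$ numbers $m_1,\dots,m_T$.

\begin{proof}
\emph{Reduction to $c=m_k$.} Both sides of~\eqref{eq:quota} are affine in $c$ between consecutive $m_j$. For $c\ge m_1$, the right side is zero and the left side is non-increasing. For $c\le m_T$, lowering $c$ raises the right side at rate $\sum_t\Delta_t$ and the left side at no greater rate. It therefore suffices to treat $c=m_k$ for $k\in[T]$. We drop the index $k$ from $m,p,P,\alpha,\phi$.

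Put $y_t(v)=\Delta_t\big(z_t(v)-q^k_t(v)\big)$. By symmetry, $\E[(v_t-m)q^k_t]=\frac1T\sum_j(m_j-m)^+$, so our goal is
\begin{equation}\label{eq:goal}
\E\sum_t(v_t-m)\,y_t(v)\le0 .
\end{equation}
Since $z_t\in[0,1]$, we have $y_t\le0$ in the $k$ periods of highest VoT and $y_t\ge0$ in the others.

\emph{A family of curves.} Choose uniformly at random one \emph{pivot} period and $k-1$ other \emph{high} periods, and call the rest \emph{low}. Draw independent uniform variables $\zeta_t\in(0,1)$. For $s\in(a,b)$, define $v(s)$ by
\[
v_t(s)=s\ \ \text{(pivot)},\qquad \bar F(v_t(s))=\zeta_t\bar F(s)\ \ \text{(high)},\qquad F(v_t(s))=\zeta_tF(s)\ \ \text{(low)}.
\]
If $S$ is drawn independently with density $p$, then $v(S)$ has i.i.d.\ coordinates with distribution $F$. Each curve is continuously differentiable, with $v_t'(s)=J(v_t(s),s)$, and $q^k$ is constant along it.

The function $U(v)=\sup_{v'}\sum_t\Delta_tv_tz_t(v')$ is convex and Lipschitz. By incentive compatibility, $U(v)=\sum_t\Delta_tv_tz_t(v)$, and $(\Delta_tz_t(v))_t$ is a subgradient of $U$ at $v$. Fix a curve, and write $v_t$ and $y_t$ for their values at $v(s)$. Then
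\[
W(s)=\sum_tv_ty_t=U(v(s))-\sum_t\Delta_tv_t(s)\,q_t^k
\]
is locally Lipschitz. By the subgradient inequality, $W'(s)=\sum_tJ(v_t,s)\,y_t$ wherever $W$ is differentiable.

\emph{Integration by parts.} Using $P'=-(s-m)p$ and $P=\alpha msp$, we get for almost every $s$
\begin{equation}\label{eq:parts}
\Big(\frac{PW}{s}\Big)'=p\Big[-W+m(1-\alpha)\frac Ws+m\alpha W'\Big]
=p\Big[-\sum_tv_ty_t+m\sum_t\phi(v_t,s)\,y_t\Big].
\end{equation}
Regularity and the signs of the $y_t$ give $\phi(v_t,s)y_t\le y_t$ for high and low periods, and $\phi(s,s)=1$ gives equality for the pivot. Hence, for $a<s_1<s_2<b$,
\begin{equation}\label{eq:integrated}
\int_{s_1}^{s_2}\sum_t(v_t-m)\,y_t\;p(s)\,ds\ \le\ \frac{P(s_1)W(s_1)}{s_1}-\frac{P(s_2)W(s_2)}{s_2}.
\end{equation}

\emph{Boundary terms.} Let $\Sigma=\sum_t\Delta_t$. Only low periods contribute positively to $W$, so the first term on the right is at most $\Sigma P(s_1)$, which tends to zero as $s_1\downarrow a$. Only the pivot and high periods contribute negatively. If $k=1$, the second term is thus at most $\Sigma P(s_2)$, which tends to zero as $s_2\uparrow b$.

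If $k\ge2$, the average of the second term over curves is at most $\Sigma P(s_2)\mu(s_2)/(s_2\bar F(s_2))$, where $\mu(s)=\int_s^b rf(r)\,dr$. The event $v_{(k)}>s$ requires two VoTs above $s$, so $P(s)\le T^2\bar F(s)\mu(s)$. The average is then at most $\Sigma T^2\mu(s_2)^2/s_2$, which again tends to zero.

We now average~\eqref{eq:integrated} over curves and let $s_1\downarrow a$ and $s_2\uparrow b$. As $F$ has a finite mean, dominated convergence gives~\eqref{eq:goal}.
\end{proof}

\begin{corollary}[Exact Optimality of Quotas]\label{cor:quota}
Consider a unit mass of agents with additive values for $T$ goods, drawn i.i.d.\ from a $T$-regular distribution. Each agent can consume at most one unit of each good, and each good has supply $k/T$, where $k\in[0,T]$. Then $q^k$ maximizes welfare among all incentive-compatible allocations without transfers.
\end{corollary}

\begin{proof}
Apply~\eqref{eq:quota} with all $\Delta_t=1$ and $c=m_{\min(\lfloor k\rfloor+1,T)}$. Welfare is at most $ck+\sum_j(m_j-c)^+$, which is the welfare of $q^k$.
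\end{proof}

Regularity cannot simply be dropped. The next example uses the mixed-bundle effect described in~\cite{Tokarski}.

\begin{example}[A Menu That Beats the Quota]\label{ex:fail}
Let $T=2$, and let each value be $1$ or $3$ with equal probability. Offer the bundles $(1,0)$, $(0,1)$ and $(0.7,0.7)$. Agents with unequal values take their favorite good, and the others take the third bundle. Average consumption is $1.2$ and welfare is $2.9$, while $q^{1.2}$ yields $2.5+0.2\cdot1.5=2.8$. All preferences here are strict, so the gap survives a small smoothing of the distribution into a positive Lipschitz density on $[1,3]$.
\end{example}

\section{Optimal Credit-Based Congestion Pricing Schemes}\label{sec:design}

Theorem~\ref{thm:quota} takes the time savings as given, but a planner also chooses them, and may choose them differently in different periods. In this section, we solve this full problem.

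For a measure $\nu$ on $(0,\infty)$ with mass $D$ and first moment $V$, let $\Psi(x)$ be the first moment of its top $x$ units of mass. The function $\Psi$ is concave and increasing. If $c$ is a supergradient of $\Psi$ at $x$, then $\Psi(x)=cx+\int(r-c)^+d\nu(r)$. Define
\[
\Phi(x)=V\,l_2(D-x)-\Delta(x)\Psi(x),\qquad x\in[0,x^0].
\]
This is the least one-period cost of flow $x$ when weighted VoTs are observable and distributed as $\nu$.

\begin{lemma}[Supporting Cutoff]\label{lem:cutoff}
The function $\Phi$ is convex, and any minimizer $x^*$ is positive. There is a supergradient $c>0$ of $\Psi$ at $x^*$ such that
$\Gamma(x)=V\,l_2(D-x)-\Delta(x)\big[\Psi(x^*)+c(x-x^*)\big]$
satisfies
\[
\Gamma(x)-\Phi(x^*)\ \ge\ c\int_{x^*}^x\big(\Delta(x^*)-\Delta(y)\big)\,dy\ \ge\ 0\qquad\text{for all }x\in[0,x^0].
\]
If $x^*<x^0$, then in addition $\Gamma'(x^*)=0$.
\end{lemma}

The proof is in Appendix~\ref{app:cutoff}. Let $m_{g,j}$ be the expected $j$-th largest VoT in group $g$. We apply the lemma to the measure $\nu$ that consists of $d_0H$ together with an atom of mass $d_g/T$ at each point $\lambda_gm_{g,j}$. Its mass is $D$ and its first moment is $V$. Select the top $x^*$ units of $\nu$, splitting any mass at $c$ arbitrarily, and let $k_gd_g/T$ be the part that comes from group $g$.

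\begin{theorem}[Exact Optimality of CBCP]\label{thm:main}
In the stationary model of Section~\ref{sec:model}, suppose that every $F_g$ is $T$-regular. Then $\OPT=T\,\Phi(x^*)$. The CBCP scheme with
\[
\tau_1=\dots=\tau_T=\tau:=c\,\Delta(x^*),\qquad B_g=k_g\tau
\]
has an equilibrium, and each of its equilibria has social cost $\OPT$.
\end{theorem}

\begin{proof}
Consider any cashless mechanism. Apply Theorem~\ref{thm:quota} to each group $g$ with cutoff $c/\lambda_g$, and use $(w_t-c)z^0_t\le(w_t-c)^+$ for the ineligible users. Summing gives
\[
\sum_t\Delta_t(Y_t-cx_t)\ \le\ \Big(\sum_t\Delta_t\Big)\int(r-c)^+d\nu(r)=\Big(\sum_t\Delta_t\Big)\big(\Psi(x^*)-cx^*\big).
\]
By~\eqref{eq:SC} and Lemma~\ref{lem:cutoff}, $\SC\ge\sum_t\Gamma(x_t)\ge T\Phi(x^*)$.

Now let group $g$ follow $q^{k_g}$. In each period, let the ineligible users who belong to the selected part of $\nu$ take the express lane. Every period then has $x_t=x^*$ and $Y_t=\Psi(x^*)$, so $\SC=T\Phi(x^*)$. These choices are optimal at the toll $c\Delta(x^*)$ and the budgets $k_g\tau$, so they form an equilibrium. Appendix~\ref{app:all} shows that all equilibria have the same cost.
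\end{proof}

With one eligible group, which may contain any distribution of private baselines (Remark~\ref{rem:base}), this is a scheme of exactly the form $(\tau,B)$ used in the experiments of~\cite{JLBP}.

The restriction to cashless mechanisms can be lifted when the welfare weights are large. Suppose that a user in group $g$ may be charged $\pi^g(v)\ge0$, as with discounts, top-ups or paid subscriptions. The charge enters her incentive constraint and adds $(\lambda_g-1)d_g\E\pi^g$ to the social cost.

\begin{corollary}[Cash Charges Do Not Help]\label{cor:cash}
In the setting of Theorem~\ref{thm:main}, without private baselines, suppose that each $F_g$ is supported on $[a_g,b_g]\subset(0,\infty)$ and satisfies $\lambda_gm_{g,k}(1-\alpha_{g,k}(s))\ge s$ for all $k$ and $s$. Then the scheme remains optimal among mechanisms with nonnegative charges to eligible users. For uniform $F_g$, the condition holds whenever $\lambda_g\ge b_g/a_g$.
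\end{corollary}

The proof is in Appendix~\ref{app:cash}.

\section{Time-Varying Traffic Conditions}\label{sec:vary}

We now let the travel time functions $l_{1,t},l_{2,t}$ and the VoT distributions $H_t,F_t$ depend on the period. There is one eligible group, of mass $d$, whose VoTs are independent across periods. We absorb its welfare weight into its VoTs.

Applying Lemma~\ref{lem:cutoff} in each period to $\nu_t=d_0H_t+dF_t$ gives a flow $x_t^*$, a cutoff $c_t$ and a time saving $\Delta_t^*$. The resulting total cost $\FB=\sum_t\Phi_t(x_t^*)$ is the least cost that a fully informed planner can achieve with nonnegative savings.

\begin{assumption}[Smoothness and Interiority]\label{ass:vary}
There are constants $L\ge1$ and $0<a<b<\infty$ such that, for all $t$:
\begin{enumerate}
\item[(i)] $F_t$ has an $L$-Lipschitz density $f_t:[a,b]\to[1/L,L]$, and $H_t$ has mean and density at most $L$;
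\item[(ii)] the travel time functions and their first two derivatives exist and are at most $L$, and $l_{1,t}'(x)+l_{2,t}'(D-x)\ge1/L$ for all $x$;
\item[(iii)] $\Delta^*_t\ge1/L$ and $a+1/L\le c_t\le b-1/L$.
\end{enumerate}
\end{assumption}

\begin{theorem}[Near-Optimality under Time-Varying Conditions]\label{thm:vary}
Consider one eligible group with independent VoTs, and let Assumption~\ref{ass:vary} hold. There is a constant $C$, depending only on $L,a,b,d_0,d$, with the following properties. The CBCP scheme
\[
\tau_t=c_t\Delta_t^*,\qquad B=\sum_t\tau_t\bar F_t(c_t)
\]
has an equilibrium, and each of its equilibria satisfies $\SC\le\OPT+C/T$. Moreover, $1/C\le\OPT-\FB\le C$ for all $T\ge C$.
\end{theorem}

The scheme charges the full-information tolls and gives each eligible user the expected bill under the full-information allocation. Of the cost that private information imposes on it, all but an $O(1/T)$ fraction is unavoidable.

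\begin{proof}[Proof (Sketch)]
We rescale a user's VoTs by the reciprocal of her shadow price of credits. Adding corrections of order $1/T$ turns the rescaled VoTs into virtual values for every incentive-compatible rule. The budget disagrees with these virtual values only within $O(1/T)$ of the cutoff, which costs $O(1/T^2)$ per period. A stability argument then transfers this bound to every equilibrium. The complete proof is in Appendix~\ref{app:vary}.
\end{proof}

\section{Policy Implications}\label{sec:policy}

Under the hypotheses of Theorem~\ref{thm:main}, the optimal policy is simple to state. The agency should fund an eligible user's $j$-th most urgent trip if $\lambda_gm_{g,j}>c$, and should not fund it if $\lambda_gm_{g,j}<c$. Here $c$ is the VoT at which a paying driver is indifferent between the lanes. It should then leave the choice of periods to the user. Passes, lotteries, or separate budgets that expire within the horizon cannot improve on this.

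For an illustration, take a five-day week with VoTs uniform on $[0,1]$, a unit time saving, and room for two trips per eligible user. Assigning days at random is worth $1$ per user, and a fully informed planner obtains $1.6$. Two trips' worth of credits yield $5/6+4/6=1.5$. By Corollary~\ref{cor:quota}, no cashless mechanism recovers any of the remaining $0.1$.

The case for credits does not depend on our choice of Pareto weights. Take any cashless mechanism in which the total flow and each eligible group's flow are constant over time. By Corollary~\ref{cor:quota}, replacing the rule of each regular group with a quota of the same size weakly lowers that group's expected cost. It leaves all flows, and hence all other users and the revenue, unchanged.

\section{Conclusion and Future Work}\label{sec:conclusion}

We showed that travel credits are an exactly optimal cashless mechanism for a stationary express lane with regular i.i.d.\ VoTs. For one eligible group with independent VoTs, they are within $O(1/T)$ of optimal under smooth time-varying conditions with interior cutoffs.

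Several questions remain. Our regularity condition is sufficient, and we have not characterized all distributions for which quotas are optimal. Our users know their VoTs in advance, and our results do not cover users who learn them day by day. Finally, it would be interesting to identify the optimal mechanism when users differ privately in the shape of their VoT distributions, or when there are several tolled routes.

\appendix
\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:regular}}\label{app:regular}

Fix $k$ and $s$, drop the index $k$, and put $S=v_{(k)}$ and $u=F(s)$. We have $P(s)=\operatorname{Cov}(S,\one\{S>s\})$ and
\begin{equation}\label{eq:phi}
\phi(r,s)-1=(1-\alpha)\frac{r-s}{s}+\alpha\,(J-1).
\end{equation}
If $f$ is log-concave, then so is $F$~\cite{BB}, and hence $J\le1$ for $r\le s$. In cases (a), (b) and (d), the condition for $r\le s$ therefore follows once we show that $\alpha\le1$.

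The variable $Z=F(S)$ has the Beta$(T+1-k,k)$ distribution. Let $\beta_k$ be its density, so that $p(s)=\beta_k(u)f(s)$. Differentiating in $u$ verifies the identity
\begin{equation}\label{eq:beta}
\operatorname{Cov}(Z,\one\{Z>u\})=\frac{u(1-u)\beta_k(u)}{T+1}.
\end{equation}

\paragraph{(a) Uniform.} By~\eqref{eq:beta}, $\alpha ms=(s-a)(b-s)/(T+1)$. Also $m\ge a+(b-a)/(T+1)$ and $(s-a)b\le(b-a)s$. Therefore
\begin{equation}\label{eq:unif}
\alpha\le\frac{\alpha b}{b-s}=\frac{(s-a)b}{(T+1)ms}\le\frac{b-a}{(T+1)m}\le\frac{m-a}{m}\le1 .
\end{equation}
For $r\ge s$ we have $J-1=-(r-s)/(b-s)$, so $\phi-1=\frac{r-s}{s}\big(1-\frac{\alpha b}{b-s}\big)\ge0$.

\paragraph{(b) Weibull.} Regularity is invariant under scaling, so let $\bar F(r)=\exp(-r^\beta)$. Then $X=S^\beta$ is an exponential order statistic, and is distributed as $\sum_{i=k}^TX_i$ for independent exponential variables $X_i$ with means $1/i$. For smooth non-decreasing $h$ with bounded derivative, integration by parts gives
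\[
\operatorname{Cov}(X,h(X))=\sum_{i=k}^T\frac1i\,\E[X_ih'(X)]\le\E X\cdot\E[Xh'(X)].
\]
Approximating an indicator, we get $\operatorname{Cov}(X,\one\{X>x\})\le\E X\cdot x\,p_X(x)$, where $p_X$ is the density of $X$.

The ratio $P(s)/m$ is the increase in $\Pb(S>s)$ caused by reweighting the law of $S$ in proportion to $S$. Reweighting in proportion to $X$ gives a stochastically larger law, because $X/S$ is non-decreasing in $S$. With $x=s^\beta$, we obtain
\[
\frac{P(s)}m\le\frac{\operatorname{Cov}(X,\one\{X>x\})}{\E X}\le x\,p_X(x)=\frac{s\,p(s)}\beta .
\]
Thus $\alpha\le1/\beta\le1$. For $r\ge s$ we have $J=(r/s)^{1-\beta}$, and the weighted AM--GM inequality gives $\phi\ge(r/s)^{1-\alpha\beta}\ge1$.

\paragraph{(c) Pareto.} Let $\bar F(r)=(a/r)^\beta$. Then $\bar F/f=r/\beta$ and $F/f=r\big((r/a)^\beta-1\big)/\beta$. So $\phi=r/s$ for $r\ge s$, while $J\le r/s$ and hence $\phi\le r/s$ for $r\le s$.

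\paragraph{(d) Log-concave.} Let $G(u)=\Pb(Z\le u)$, the probability that at least $T+1-k$ of $T$ independent coins of bias $u$ show heads. The Moore--Shannon inequality~\cite{MS} states that $G(1-G)\le u(1-u)G'$. Hence
\[
P(s)=G(1-G)\big(\E[S\mid S>s]-\E[S\mid S<s]\big)\le(b-a)\,u(1-u)\beta_k(u),
\]
that is, $\alpha ms\le(b-a)u(1-u)/f(s)$. Since $f$ is unimodal, $\min(u,1-u)\le(b-a)f(s)$. With $\delta=(b-a)/a\le0.6$, it follows that $\alpha\le\delta^2\le1$.

Log-concavity of $F$ gives $f'/f\le f/F$ almost everywhere. So on $[s,b)$,
\[
(\bar F/f)'=-1-\frac{\bar Ff'}{f^2}\ge-\frac1F\ge-\frac1u .
\]
For $r\ge s$, this yields $1-J\le(r-s)f(s)/(u(1-u))$, and so $\alpha(1-J)\le\delta(r-s)/s$. By~\eqref{eq:phi}, $\phi-1\ge(1-\delta^2-\delta)(r-s)/s\ge0$.

\paragraph{(e) Lipschitz.} The difference $Z/f_0-S$ is a non-decreasing function of $Z$, so its covariance with $\one\{Z>u\}$ is nonnegative. By~\eqref{eq:beta},
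\[
\alpha ms\le\frac{u(1-u)}{(T+1)f_0f(s)},\qquad\text{and hence}\qquad\alpha\le\frac1{(T+1)(2af_0)^2}.
\]
On either side of $s$ we have $|J-1|\le M|r-s|f(s)/(u(1-u))$. Therefore
\[
\alpha|J-1|\le\frac{M}{(T+1)af_0}\cdot\frac{|r-s|}s\le(1-\alpha)\frac{|r-s|}s,
\]
where the last step uses the bound on $T$. The claim follows from~\eqref{eq:phi}. \qed

\subsection{Proof of Lemma~\ref{lem:cutoff}}\label{app:cutoff}

Take any $\bar x\in(0,x^0]$ and any supergradient $c$ of $\Psi$ at $\bar x$. Since $0<\bar x<D$, this $c$ is positive and finite. Put $Y(x)=\Psi(\bar x)+c(x-\bar x)$ and $\Gamma(x)=Vl_2(D-x)-\Delta(x)Y(x)$. Then
\[
\Gamma'(x)=\Big[l_1'(x)Y(x)-l_2'(D-x)\big(V-Y(x)\big)\Big]-c\Delta(x).
\]
Recall that $0\le\Psi(\bar x)\le V$ and that $l_1',l_2'$ are nonnegative and non-decreasing. For $x\ge\bar x$, the bracket is at least $l_1'(x)\Psi(\bar x)-l_2'(D-x)(V-\Psi(\bar x))$, which is at least the value of the bracket at $\bar x$. For $x\le\bar x$, both inequalities are reversed. Integrating gives
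\begin{equation}\label{eq:support}
\Gamma(x)\ge\Phi(\bar x)+\Gamma'(\bar x)(x-\bar x)+c\int_{\bar x}^x\big(\Delta(\bar x)-\Delta(y)\big)\,dy .
\end{equation}
On $[0,x^0]$ we have $\Phi\ge\Gamma$, because $\Delta\ge0$ and $\Psi\le Y$. So the continuous function $\Phi$ has a supporting line at every interior point, and is convex. As $\Phi(x)<\Phi(0)$ for $x\in(0,x^0]$, any minimizer $x^*$ is positive.

Now take $\bar x=x^*$. The one-sided derivatives of $\Phi$ at $x^*$ are the values of $\Gamma'(x^*)$ for the two extreme supergradients, and $\Gamma'(x^*)$ is affine in $c$. We can thus choose $c$ so that $\Gamma'(x^*)=0$ if $x^*<x^0$, and $\Gamma'(x^*)\le0$ if $x^*=x^0$. In both cases~\eqref{eq:support} proves the claim. \qed

\subsection{Proof of Theorem~\ref{thm:main}: All Equilibria Are Optimal}\label{app:all}

Write $\Delta^*=\Delta(x^*)$, and consider any equilibrium. All its savings are nonnegative, since an express lane that is slower would be empty. If $\Delta^*=0$, then $\tau=0$, and a positive saving would attract all users. Hence every $\Delta_t=0$, and the cost is $T\Phi(x^*)$.

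Let $\Delta^*>0$. Suppose first that the largest saving $\Delta_t$ exceeds $\Delta^*$. Every ineligible user with $w_t\ge c$ then takes the express lane in period $t$. An eligible user ranks period $t$ at least as high by $\Delta_iv_i$ as by $v_i$, so her choice satisfies $z_t\ge q_t^{k_g}$. Thus $x_t\ge x^*$, a contradiction. The symmetric argument rules out a smallest saving in $(0,\Delta^*)$.

Suppose next that the set $A$ of periods with zero saving is nonempty. No ineligible user pays the toll in $A$. An eligible user spends credits in $A$ only after covering all other periods, so she makes at most $(k_g-T+|A|)^+\le k_g|A|/T$ express trips in $A$. The average flow over $A$ is then at most $x^*<x^0$, again a contradiction.

Hence $\Delta_t=\Delta^*$ and $x_t=x^*$ for all $t$. Almost every user in group $g$ then follows $q^{k_g}$, and the ineligible users on the express lane are those with the highest VoTs. So $Y_t=\Psi(x^*)$ and $\SC=T\Phi(x^*)$. \qed

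\subsection{Proof of Corollary~\ref{cor:cash}}\label{app:cash}

Fix a group and drop its index. Repeat the proof of Theorem~\ref{thm:quota} with $U(v)=\sup_{v'}\big[\sum_t\Delta_tv_tz_t(v')-\pi(v')\big]$ and $W=\sum_tv_ty_t-\pi$. The formula for $W'$ is unchanged. The boundary terms vanish because $W/s$ is bounded. The last bracket in~\eqref{eq:parts} gains the term
\[
\Big(1-\frac{m(1-\alpha)}s\Big)\pi\ \le\ \Big(1-\frac1\lambda\Big)\pi .
\]
So~\eqref{eq:quota} holds with $(1-1/\lambda)\E\pi$ added to its right side. After multiplication by $\lambda d$, this term is exactly offset by the term $(\lambda-1)d\,\E\pi$ in the social cost, and the lower bound in Theorem~\ref{thm:main} stands. For a uniform distribution, \eqref{eq:unif} gives $m(1-\alpha)\ge a$, so $\lambda\ge b/a$ suffices. \qed

\subsection{Proof of Theorem~\ref{thm:vary}}\label{app:vary}

Each user's best responses form a nonempty, compact, convex set with closed graph in the flows. These properties pass to aggregate flows~\cite{Aumann}, so an equilibrium exists by Kakutani's theorem.

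Below, $C$ and all implied constants depend only on $L,a,b,d_0,d$, and $C$ may change from line to line. Costs are $O(T)$, so we may assume that $T$ is large. Put $\rho_t^*=\bar F_t(c_t)$. By Assumption~\ref{ass:vary}, the numbers $\tau_t$, $\rho_t^*$ and $1-\rho_t^*$ lie in $[1/C,C]$. We use two standard facts about independent variables~\cite{BLM}. Hoeffding's inequality bounds by $2e^{-h^2/(CT)}$ the probability that a sum of $T$ bounded terms deviates from its mean by $h$. The Efron--Stein inequality bounds the variance of a function by the sum of the expected squares of its oscillations in each variable.

\paragraph{Step 1: Decomposing the cost.} For any rules with nonnegative savings, let $z$ be the eligible users' rule and put
\[
\rho_t=\E z_t,\qquad R_t=\E\big[(v_t-c_t)^+-(v_t-c_t)z_t\big]\ge0,\qquad\delta_t=\Delta_t-\Delta_t^* .
\]
Define $R_t^0\ge0$ in the same way for the ineligible users. Since $Y_t=\Psi_t(x_t^*)+c_t(x_t-x_t^*)-dR_t-d_0R_t^0$,
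\begin{equation}\label{eq:decomp}
\SC-\FB=\sum_t\Big[\Gamma_t(x_t)-\Gamma_t(x_t^*)+\Delta_t\big(dR_t+d_0R_t^0\big)\Big].
\end{equation}
By Assumption~\ref{ass:vary}(ii), $|\delta_t|$ and $|x_t-x_t^*|$ are within constant factors of each other, and $\Gamma_t''$ is bounded. With Lemma~\ref{lem:cutoff}, this gives
\begin{equation}\label{eq:growth}
\delta_t^2/C\le\Gamma_t(x_t)-\Gamma_t(x_t^*)\le C\delta_t^2 .
\end{equation}

\paragraph{Step 2: A reference rule.} Let $u_t=c_t/v_t$ and
\[
\gamma(v)=\min\Big\{y:\ \sum_t\tau_t\one\{u_t\le y\}\ge B\Big\}\in[a/b,\,b/a].
\]
Let $\hat z$ take every period with $u_t<\gamma$, take none with $u_t>\gamma$, and spend the remaining budget where $u_t=\gamma$. It spends exactly $B$. Since $\Delta_t^*v_t/\tau_t=1/u_t$, it is an optimal use of the budget for the savings $\Delta_t^*$, and so it is incentive compatible for them. We write $\hat\rho_t$ and $\hat R_t$ for its statistics.

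Let $\gamma_t^-$ and $\gamma_t^+$ be the values of $\gamma$ when $v_t$ is replaced by $b$ and by $a$, respectively. They do not depend on $v_t$, and $\gamma_t^-\le\gamma\le\gamma_t^+$. Put $\omega_t=\gamma_t^+-\gamma_t^-$. We claim that
\begin{equation}\label{eq:osc}
\E\omega_t^2\le C/T^2 .
\end{equation}

Let $N(y)=\sum_{i\ne t}\tau_i\one\{u_i\le y\}$ and $I=\{y:B-\tau_t\le N(y)<B\}$. Then $I$ is an interval with $[\gamma_t^-,\gamma_t^+)\subseteq I\subseteq[a/b,b/a]$. Fix a constant $\epsilon>0$ such that every $u_i$ has density at least $1/C$ on $[1-\epsilon,1+3\epsilon]$. Since $\E N(1)=B-\tau_t\rho_t^*$, Hoeffding's inequality shows that $I\subseteq[1-\epsilon,1+\epsilon]$ except with probability $Ce^{-T/C}$.

Fix $y$ with $|y-1|\le\epsilon$ and $h\in(0,2\epsilon]$. Condition on the set $\{i\ne t:u_i\le y\}$, which determines whether $y\in I$. If $y\in I$, at least $T/C$ indices $i\neq t$ lie outside this set. For each of them, $u_i$ falls in $(y,y+h]$ independently with probability at least $h/C$. For $y+h\in I$, at most $C$ of them may do so. A binomial variable $X$ with mean $n$ satisfies $\Pb(X\le C)\le2^C\,\E2^{-X}\le2^Ce^{-n/2}$. Hence
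\[
\Pb(y\in I,\ y+h\in I)\le Ce^{-Th/C}\,\Pb(y\in I).
\]
Integrating over $y$ and $h$ gives $\E|I|^2\le Ce^{-T/C}+(C/T)\E|I|$. As $\E|I|\le(\E|I|^2)^{1/2}$, this proves~\eqref{eq:osc}.

By Efron--Stein, $\operatorname{Var}\gamma\le C/T$. Let $\mu=\E\gamma-1$. By Hoeffding's inequality, $\gamma\to1$ in probability as $T\to\infty$, uniformly over instances, so $\mu\to0$. We have
\begin{equation}\label{eq:sandwich}
\one\{\gamma_t^-v_t>c_t\}\le\hat z_t\le\one\{\gamma_t^+v_t\ge c_t\},
\end{equation}
and $\bar F_t(c_t/y)=\rho_t^*+c_tf_t(c_t)(y-1)+O((y-1)^2)$ for $y\in[a/b,b/a]$. Since $\gamma_t^\pm$ is independent of $v_t$, it follows that
\[
\hat\rho_t-\rho_t^*=c_tf_t(c_t)\,\mu+O(\mu^2+1/T).
\]
Both $\sum_t\tau_t\hat\rho_t$ and $\sum_t\tau_t\rho_t^*$ equal $B$. So $|\mu|\le C(\mu^2+1/T)$, which forces $|\mu|\le C/T$. Consequently,
\begin{equation}\label{eq:ref}
|\E\gamma_t^\pm-1|,\qquad\E(\gamma_t^\pm-1)^2,\qquad|\hat\rho_t-\rho_t^*|,\qquad\hat R_t\qquad\text{are all }O(1/T).
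\end{equation}
For the last bound, note from~\eqref{eq:sandwich} that $\hat z_t$ differs from $\one\{v_t>c_t\}$ only if $|v_t-c_t|\le C\max_\pm|\gamma_t^\pm-1|$.

\paragraph{Step 3: Virtual values.} Let $M_t=\E[\gamma\mid v_1,\dots,v_t]-\E[\gamma\mid v_1,\dots,v_{t-1}]$. As a function of $v_t$, it has mean zero and oscillation at most $\tilde\omega_t=\E[\omega_t\mid v_1,\dots,v_{t-1}]$. Define
\[
K_t=-\frac1{f_t(v_t)}\int_{v_t}^bM_t(v_1,\dots,v_{t-1},r)f_t(r)\,dr,\qquad\varphi_t=(\gamma-\mu)v_t+K_t ,
\]
so that $|K_t|\le L\tilde\omega_t$.

Let $z$ be incentive compatible for savings $\Delta_t\ge0$, and let $U$ be as in the proof of Theorem~\ref{thm:quota}. Then $\partial_tU=\Delta_tz_t$ almost everywhere, and $U=\sum_tv_t\partial_tU$. Integration by parts in $v_t$ gives $\E[M_tU]=-\E[K_t\partial_tU]$. Since $\sum_tM_t=\gamma-\mu-1$, summing over $t$ gives
\[
\sum_t\Delta_t\E[v_tz_t]=\sum_t\Delta_t\E[\varphi_tz_t].
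\]
With $e_t=\E(v_t-c_t)^+-\E(\varphi_t-c_t)^+$, this can be rewritten as
\begin{equation}\label{eq:dual}
\sum_t\Delta_tR_t=\sum_t\Delta_te_t+\sum_t\Delta_t\E\big[(\varphi_t-c_t)^+-(\varphi_t-c_t)z_t\big]\ \ge\ \sum_t\Delta_te_t .
\end{equation}

Put $\sigma_t=b\omega_t+L\tilde\omega_t+b|\mu|$. It is independent of $v_t$ and satisfies $\E\sigma_t^2\le C/T^2$. Any two of $\varphi_t$, $\gamma v_t$ and $\gamma_t^-v_t$ differ by at most $\sigma_t$. The function $y\mapsto\E(yv_t-c_t)^+$ has a Lipschitz derivative on $[a/b,b/a]$, so~\eqref{eq:ref} gives $|e_t|\le C/T$.

The rule $\hat z_t$ follows the sign of $\gamma v_t-c_t$. Therefore
\[
(\varphi_t-c_t)^+-(\varphi_t-c_t)\hat z_t\le\sigma_t\one\{|\gamma_t^-v_t-c_t|\le2\sigma_t\},
\]
and the right side has expectation at most $C\E\sigma_t^2\le C/T^2$. Let $\Lambda=\sum_t\Delta_t^*e_t$. Applying the equality in~\eqref{eq:dual} to $\hat z$ yields
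\begin{equation}\label{eq:gap}
\sum_t\Delta_t^*\hat R_t\le\Lambda+C/T .
\end{equation}

\paragraph{Step 4: A lower bound for all mechanisms.} By~\eqref{eq:decomp}, \eqref{eq:growth} and~\eqref{eq:dual}, every cashless mechanism satisfies
\begin{equation}\label{eq:lower}
\SC-\FB\ge d\Lambda+\sum_t\big(\delta_t^2/C+d\,\delta_te_t\big)\ge d\Lambda-C\sum_te_t^2\ge d\Lambda-C/T .
\end{equation}

\paragraph{Step 5: An upper bound for all equilibria.} Consider any equilibrium of the scheme. Eligible users can afford $\hat z$, so $\sum_t\Delta_t\E[v_tz_t]\ge\sum_t\Delta_t\E[v_t\hat z_t]$. Their budget constraint gives $\sum_tc_t\Delta_t^*(\rho_t-\hat\rho_t)\le0$. Together, these imply
\[
\sum_t\Delta_tR_t\le\sum_t\Delta_t\hat R_t+\sum_tc_t\delta_t(\rho_t-\hat\rho_t).
\]
Relative to the full-information allocation, the ineligible flow moves weakly in the direction of $\delta_t$. The total flow moves in the opposite direction, by at least $|\delta_t|/C$. Hence $\delta_t(\rho_t-\rho_t^*)\le-\delta_t^2/C$. Write $\|\delta\|$ for the Euclidean norm. By~\eqref{eq:ref} and~\eqref{eq:gap} for the upper bound, and~\eqref{eq:dual} for the lower bound,
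\[
\Lambda-\frac{C\|\delta\|}{\sqrt T}\ \le\ \sum_t\Delta_tR_t\ \le\ \Lambda+\frac CT+\frac{C\|\delta\|}{\sqrt T}-\frac{\|\delta\|^2}C .
\]
It follows that $\|\delta\|^2\le C/T$ and that $\sum_t\Delta_tR_t\le\Lambda+C/T$.

If $\Delta_t>0$, an ineligible user contributes to $R_t^0$ only when $w_t$ lies between $c_t$ and $\tau_t/\Delta_t$. In that case $\Delta_t|w_t-c_t|\le c_t|\delta_t|$. This event has probability at most $C|\delta_t|$, by the density bound if $|\delta_t|\le\Delta_t^*/2$ and trivially otherwise. So $\Delta_tR_t^0\le C\delta_t^2$, which is also clear if $\Delta_t=0$.

Now~\eqref{eq:decomp} and~\eqref{eq:growth} give $\SC-\FB\le d\Lambda+C/T$. Comparing with~\eqref{eq:lower} proves that $\SC\le\OPT+C/T$. Since $|\Lambda|\le C$, we also get $\OPT-\FB\le C$.

\paragraph{Step 6: The cost of private information.} Let $z_t^*=\one\{v_t>c_t\}$ and $n_t=\E|\hat z_t-z_t^*|$. The density of $|v_t-c_t|$ is at most $2L$, so $\hat R_t\ge n_t^2/(4L)$. Since $\hat z$ spends exactly $B$,
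\[
C\sum_tn_t\ge\E\Big|\sum_t\tau_tz_t^*-B\Big|\ge\frac{\sqrt T}C .
\]
The last step is H\"older's inequality, applied to a centered sum of independent terms with variance at least $T/C$ and fourth moment at most $CT^2$. By the Cauchy--Schwarz inequality, $\sum_t\hat R_t\ge1/C$. Finally, \eqref{eq:gap} and~\eqref{eq:lower} give $\OPT-\FB\ge1/C$ for all large $T$. \qed

\end{document}
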